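# Minimal Identifying Designs for Structured Additive Model Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured additive models explain a response by $r$ transfer functions of convex combinations of $p$ inputs, where each input enters at most one combination. They are known to be identifiable from the entire regression function if at most one transfer function is linear. We study how large a finite design must be to identify all models of a class from exact responses. For $p>r\ge3$ and ungrouped inputs, we prove that every continuous map from the $(p-r)$-dimensional set of weights to $\mathbb R^{2(p-r)}$ confuses two weight matrices which build some covariate from disjoint sets of inputs. As a consequence, exactly $2(p-r)+1$ observations are needed when the transfer functions are known, analytic, nonzero and pairwise distinct, and at most one is linear. When they are learned as cubic splines, and the design must serve every knot sequence with gaps at least $2/K$, the minimal size is $(2/3+o(1))Kp$, although there are only $O(p+rK)$ parameters. This holds as $K\to\infty$ with $r=o(p)$ and $K^2\log p=o(p)$. For a single equispaced knot sequence, we place the constant between $1/2$ and $2/3$.

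**Index Terms**—Additive models, identifiability, sample complexity, splines, van Kampen–Flores theorem.

## 1 INTRODUCTION

Interpretable regression models are fitted so that their parameters can be read. This requires that two models with different readings cannot produce the same data. Identifiability theorems provide such a guarantee, but they usually assume that the regression function is known everywhere, whereas data reveal it at finitely many points.

Additive index models have the form $y=\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)+\epsilon$, and their identifiability was studied by Yuan (2011). Fawzi et al. (2016) introduced a structured version, SDRAM, whose weight vectors are non-negative, sum to one and have disjoint supports. They proved that the regression function determines the model when at most one transfer function is linear. The weights have only $p-r$ degrees of freedom, which suggests that about $p$ observations might determine them.

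The general upper bound for such questions is due to Sontag (2002): $2D+1$ generic observations separate the members of an analytic family with $D$ parameters. Grohs and Trödler (2026) obtain parameter identifiability of tanh networks at this size. Lower bounds of this size are known for specially constructed families (Sontag, 2002; Sarangi et al., 2026). For a given model, the generic count need not be optimal, as Vinzant (2015) showed in phase retrieval, where lower bounds come from non-embeddability of projective spaces (Heinosaari et al., 2013). Without analyticity, a finite identifying design may not exist at all (Xia and Xu, 2025). For SDRAM, we know of no previous lower bound beyond the number of parameters.

In this paper, we show that the generic count is exactly optimal for the weights of SDRAM once $r\ge3$, and that learned splines can require far more observations than parameters. The starting point is that the set of weights is the deleted product of a simplex, the configuration space of the topological Tverberg theorem (Bárány et al., 1981). We prove a van Kampen–Flores theorem for this space itself. The strategy of transferring non-embeddability from a classical complex appears in work on skeleta of spheres and on buildings (Nevo and Wagner, 2009; Tancer and Vorwerk, 2014). To our knowledge, the result for deleted products is new.

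Sec. 2 defines identifying designs. Sec. 3 states the results, Sec. 4 gives examples, and Sec. 5 concludes. The proofs are in the appendices.

## 2 MODEL FORMULATION

### 2.1 Preliminaries

Vectors and matrices are written in boldface. We write $[r]=\{1,\dots,r\}$ and $t_+=\max(t,0)$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. A function on $[-1,1]$ is called analytic if it is real-analytic on a neighborhood of this interval. "Almost every" refers to Lebesgue measure.

### 2.2 Structured additive models

Let $\mathcal V_{p,r}$ be the set of matrices $\mathbf V=[\mathbf v_1|\dots|\mathbf v_r]\in\mathbb R^{p\times r}$ satisfying the following constraints, labeled as in Fawzi et al. (2016).

**(C2) Convex combinations.** Each column is non-negative and sums to one.

**(C3) Disjoint supports.** Each row has at most one nonzero entry.

Their constraint (C1) divides the inputs into prescribed groups. We use a single group, except in Sec. 3.4. The set $\mathcal V_{p,r}$ is a cell complex of dimension $p-r$ whose cells are products of simplices.

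A *model* consists of an intercept $\mu$ and *terms* $(f_j,\mathbf v_j)$, where $\mathbf V\in\mathcal V_{p,r}$ and each $f_j:[-1,1]\to\mathbb R$ is continuous with $f_j(0)=0$. Its regression function is

$$F(\mathbf x)=\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x),\qquad \mathbf x\in[-1,1]^p .$$

A model is *admissible* if no $f_j$ vanishes identically and at most one is linear. Two models are *equivalent* if they have the same intercept and the same terms up to order.

### 2.3 Identifying designs

**Definition 2.1.** A *design* of size $n$ is a list of points $\mathbf x_1,\dots,\mathbf x_n\in[-1,1]^p$. It *identifies* a class of admissible models if any two models in the class whose regression functions agree at these points are equivalent.

**Definition 2.2.** Two matrices $\mathbf V,\mathbf W\in\mathcal V_{p,r}$ are *separated* if $\mathrm{supp}(\mathbf v_j)\cap\mathrm{supp}(\mathbf w_j)=\emptyset$ for some $j$.

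Separated matrices disagree completely about which inputs form the $j$-th covariate. In particular, $\|\mathbf v_j-\mathbf w_j\|_1=2$, the largest possible value.

## 3 MINIMAL DESIGN SIZE

### 3.1 An obstruction for all continuous measurements

**Theorem 3.1.** *Let $q\ge2$ be a prime power, $p>r\ge2q-1$ and $n\ge1$. If*

$$(q-1)\,n\le q\,(p-r), \tag{1}$$

*then every continuous map $g:\mathcal V_{p,r}\to\mathbb R^n$ takes the same value at $q$ pairwise separated matrices. In particular, for $r\ge3$ and $n\le2(p-r)$, two separated matrices have the same image.*

The proof adds the inputs one at a time. A new input can take over any one covariate, and this frees enough inputs to contract the remaining weights to a point. Appendix A gives the details. It also shows that (1) is sharp and that the prime power assumption cannot be removed.

### 3.2 Known transfer functions

**Theorem 3.2.** *Let $p>r\ge3$. Fix $\mu$ and pairwise distinct transfer functions $f_1,\dots,f_r$, none identically zero and at most one linear. Consider the class obtained as $\mathbf V$ ranges over $\mathcal V_{p,r}$.*

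1. *For every design of size at most $2(p-r)$, two separated matrices give the same responses.*
2. *If the $f_j$ are analytic, almost every design of size $2(p-r)+1$ identifies the class.*

In the analytic case, the minimal size is therefore exactly $2(p-r)+1$. Neither a careful design nor a favorable choice of transfer functions saves a single observation over random sampling.

### 3.3 Learned transfer functions

The factor of two persists for global bases such as polynomials.

**Theorem 3.3.** *Let $r\ge3$ and $p\ge2r$. Let $\mathcal F$ be a space of dimension $k\ge2$ of analytic functions vanishing at $0$, and put $D=1+(p-r)+rk$. The minimal size $n^*$ of a design identifying the admissible models with at most $r$ terms and transfer functions in $\mathcal F$ satisfies*

$$2D-3k-4r+11\;\le\; n^*\;\le\;2D+1 .$$

Fawzi et al. (2016) use splines, for which the answer is of a different order. For an integer $K\ge2$, call a knot sequence $-1=\xi_0<\dots<\xi_L=1$ *$K$-regular* if all its gaps are at least $2/K$. Let $\mathcal S_\xi$ be the class of admissible models with at most $r$ terms whose transfer functions are $C^2$ cubic splines with knots $\xi$. It has at most $1+p+r(K+1)$ parameters.

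Knots are often chosen after the data are collected. We therefore let $n_K$ be the minimal size of a design that identifies $\mathcal S_\xi$ for each $K$-regular $\xi$. We let $n_K^{\rm eq}$ be the minimal size for the single sequence with $K$ equal gaps.

**Theorem 3.4.** *Let $p\ge r\ge3$ and $K\ge2$. Then*

$$n_K^{\rm eq}\le n_K\le(K+4)\big(\lceil2p/3\rceil+6r+3\big). \tag{2}$$

*If $0<\varepsilon\le1/2$ and $s=\lfloor K^2\log(6Kp)/(2\varepsilon^2)\rfloor+1$ satisfies $3s<p$, then*

$$n_K\ge2(p-3s)\left\lfloor\frac{K-2}{3+2\varepsilon}\right\rfloor , \tag{3}$$

*and for $\varepsilon=1/2$ this bound also holds for $n_K^{\rm eq}$. Consequently, if $K\to\infty$, $r=o(p)$ and $K^2\log p=o(p)$, then*

$$n_K=\big(\tfrac23+o(1)\big)Kp,\qquad \big(\tfrac12-o(1)\big)Kp\le n_K^{\rm eq}\le\big(\tfrac23+o(1)\big)Kp .$$

The constant $2/3$ arises because a cubic spline can be constant outside three knot intervals. The obstruction must then be overcome separately in each window of three intervals, at a cost of about $2p$ observations. Theorems 3.2 and 3.3 are proved in Appendix B, and Theorem 3.4 in Appendix C.

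### 3.4 Practical considerations

**Uniform and individual guarantees.** Our bounds concern designs that identify all models at once. In the analytic case of Theorem 3.2, a matrix fixed in advance is distinguished from all others by almost every design of size $p-r+1$. This follows from Lemmas B.1 and B.2.

**Noise.** The two matrices in Theorem 3.2(1) give the same data distribution under any fixed additive noise, however often the design points are replicated. Under one of them, any given estimator has $\max_j\|\hat{\mathbf v}_j-\mathbf v_j\|_1\ge1$ with probability at least $1/2$.

**Groups.** Suppose that group $l$ has $p_l$ inputs and $r_l\ge3$ covariates, and let $m=\sum_l(p_l-r_l)$. In the analytic case of Theorem 3.2, the minimal size is then $2m$ or $2m+1$ (Appendix B.2).

## 4 EXAMPLES

### 4.1 Toy example

The synthetic experiment of Fawzi et al. (2016) has six inputs and, up to the intercept, the transfer functions $2e^t-2$, $2\sin\pi t$ and $10t^2$. Its weights have three degrees of freedom. With these functions and the intercept known, no six points identify the weights, while almost every set of seven points does.

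### 4.2 Two derived covariates

Let $r=2$, with $f_1$ strictly increasing and $f_2$ strictly decreasing. The sign of $F(\mathbf e_i)-\mu$ shows which covariate contains input $i$, and its value gives the weight. Thus $p$ observations suffice, which is fewer than $2(p-2)+1$ for $p\ge4$. The assumption $r\ge3$ in Theorem 3.2 is therefore necessary.

### 4.3 Role of the constraints

The upper bound (2) needs both disjointness and non-negativity. Take $K\ge4$ equal gaps, and consider the knot $\xi=1-2/K\ge1/2$.

*Without disjoint supports, no finite design suffices.* Given a design, choose $\mathbf v$ in the relative interior of the simplex such that $\mathbf v^T\mathbf x_i\ne\xi$ whenever $\mathbf x_i\neq\xi\mathbf 1$. Put $\mathbf v_j=\mathbf v+j\eta(\mathbf e_1-\mathbf e_2)$ and

$$R(\mathbf x)=\sum_{j=0}^4(-1)^j\binom4j(\mathbf v_j^T\mathbf x-\xi)_+^3 .$$

For small $\eta>0$, the five arguments have the same sign at each design point. Fourth differences annihilate cubics, so $R$ vanishes on the design. It is nonzero on the cube, since its third derivatives jump across five distinct hyperplanes through $\xi\mathbf 1$. The even and odd terms thus give two different models that agree on the design. Xia and Xu (2025) prove an analogous impossibility for ReLU networks.

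*With signed weights, at least $e^{p/8}$ points are needed.* Let $\mathbf v$ have independent uniform entries $\pm1/p$. Hoeffding's inequality gives $\mathbb P(\mathbf v^T\mathbf x_i>\xi)\le e^{-p/8}$. If $n<e^{p/8}$, some function $(\mathbf v^T\mathbf x-\xi)_+^3$ therefore vanishes on the design, along with all its multiples. This is the known difficulty of recovering ridge functions near the corners of a cube (Doerr and Mayer, 2021).

## 5 CONCLUSION

We determined how far the identifiability of SDRAM extends to finite designs when there are at least three derived covariates. For known, distinct analytic transfer functions, the threshold is exactly $2(p-r)+1$. For cubic splines with unspecified knots, it is asymptotic to $2Kp/3$ in the regime of Theorem 3.4. We have not determined the constant for one fixed knot sequence, nor closed the additive gap in Theorem 3.3.

## APPENDIX A: PROOF OF THEOREM 3.1

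### A.1 Preliminary results

We use two published theorems. The first is due to Bárány et al. (1981).

**Lemma A.1.** *For $p>r$, the complex $\mathcal V_{p,r}$ is $(p-r-1)$-connected. Hence every continuous map into it from a finite cell complex of dimension at most $p-r-1$ is homotopic to a constant.*

Let $\mathcal J_{m,r}$ be the set of non-negative matrices with rows indexed by $0,\dots,m$ and $r$ columns, with at most one nonzero entry per row and largest entry $1$. Rescaling the entries to sum to one preserves supports and identifies $\mathcal J_{m,r}$ with the join of $m+1$ sets of $r$ points.

The second result is the colored van Kampen–Flores theorem of Vrećica and Živaljević (1994), in the form given by Blagojević et al. (2014, Theorem 5.4). The case $q=2$ is classical.

**Lemma A.2.** *Let $q\geq2$ be a prime power, $r\ge2q-1$, $n\ge1$ and $(q-1)n\le qm$. Every continuous map $\mathcal J_{m,r}\to\mathbb R^n$ takes the same value at $q$ matrices with pairwise disjoint supports.*

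### A.2 Proof of Theorem 3.1

Put $m=p-r$. We construct a continuous map $\Phi:\mathcal J_{m,r}\to\mathcal V_{p,r}$ which sends matrices with disjoint supports to separated matrices. The theorem then follows from Lemma A.2 applied to $g\circ\Phi$.

**Adding one input.** For $0\le i\le m$, regard $\mathcal V^i=\mathcal V_{r+i,r}$ as a subset of $\mathcal V_{p,r}$ by appending zero rows. Fix $i\ge1$ and $a\in[r]$. Deleting column $a$ defines a map

$$\mathcal V^{i-1}\longrightarrow\mathcal V_{r+i-1,\,r-1}.$$

Its source has dimension $i-1$, and its target is $(i-1)$-connected. By Lemma A.1, there is a homotopy $\Gamma(\mathbf V,u)$ from this map, at $u=0$, to a constant, at $u=1$.

Define $H_{i,a}:\mathcal V^{i-1}\times[0,1]\to\mathcal V^i$ as follows.

- For $t\le1/2$, replace column $a$ of $\mathbf V$ by $(1-2t)\mathbf v_a+2t\,\mathbf e_{r+i}$ and keep the other columns.
- For $t\ge1/2$, let column $a$ be $\mathbf e_{r+i}$ and let the other columns be those of $\Gamma(\mathbf V,2t-1)$.

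The definitions agree at $t=1/2$. Both respect (C2) and (C3), because neither $\mathbf V$ nor $\Gamma$ uses row $r+i$. The map is continuous and has these properties:

- **(H1)** $H_{i,a}(\mathbf V,0)=\mathbf V$, and $H_{i,a}(\mathbf V,1)$ does not depend on $\mathbf V$.
- **(H2)** Row $r+i$ of $H_{i,a}(\mathbf V,t)$ is zero outside column $a$.
- **(H3)** If $t\ge1/2$, column $a$ equals $\mathbf e_{r+i}$.
- **(H4)** If $t<1/2$, the only entry that can become nonzero is $(r+i,a)$.

**The map $\Phi$.** For each $a\in[r]$, fix a permutation matrix $\mathbf P_a\in\mathcal V^0$ with first column $\mathbf e_a$. Given $\mathbf T\in\mathcal J_{m,r}$, write its row $i$ as $t_i\mathbf e_{a_i}^T$. The label $a_i$ is arbitrary if $t_i=0$. Set

$$\mathbf V^{(0)}=\mathbf P_{a_0},\qquad \mathbf V^{(i)}=H_{i,a_i}(\mathbf V^{(i-1)},t_i),\qquad \Phi(\mathbf T)=\mathbf V^{(m)} .$$

The arbitrary labels do not affect the result. For $i\ge1$, this is the first part of (H1). If $t_0=0$, then $t_i=1$ for some $i\ge1$, and the second part of (H1) removes the dependence on $a_0$. Thus $\Phi$ is well defined. It is continuous on each of the finitely many closed sets given by a fixed choice of labels, and hence on $\mathcal J_{m,r}$.

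**Separation.** Let $\mathbf T$ and $\mathbf T'$ have disjoint supports. We can choose their labels so that $a_i\ne a_i'$ for all $i$. Denote the resulting sequences by $\mathbf V^{(i)}$ and $\mathbf W^{(i)}$. Let $i_0$ be the largest $i\ge1$ with $\max(t_i,t_i')\ge1/2$, and put $i_0=0$ if there is none.

We first find $j$ such that the $j$-th columns of $\mathbf V^{(i_0)}$ and $\mathbf W^{(i_0)}$ have disjoint supports. If $i_0=0$, take $j=1$; the columns are $\mathbf e_{a_0}$ and $\mathbf e_{a_0'}$. Otherwise assume by symmetry that $t_{i_0}\ge1/2$, and take $j=a_{i_0}$. By (H3), column $j$ of $\mathbf V^{(i_0)}$ is $\mathbf e_{r+i_0}$. By (H2), entry $(r+i_0,j)$ of $\mathbf W^{(i_0)}$ is zero, since $j\ne a'_{i_0}$.

At each later step $i$, (H4) applies to both sequences. The only index that can enter either support is the previously unused $r+i$. Since $a_i\ne a_i'$, it enters column $j$ in at most one sequence. The supports remain disjoint, so $\Phi(\mathbf T)$ and $\Phi(\mathbf T')$ are separated. $\square$

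### A.3 Tightness of the conditions

**Inequality (1).** Suppose $(q-1)n>qm$, and consider the vector space of polynomial maps $\mathbb R^{p\times r}\to\mathbb R^n$ of degree at most $q-1$. Such maps interpolate arbitrary values at $q$ distinct matrices. Those taking equal values there form a subspace of codimension $(q-1)n$.

The $q$-tuples in $\mathcal V_{p,r}$ form a semialgebraic set of dimension $qm$, so the union of these subspaces has positive codimension. Almost every such map therefore has fewer than $q$ points of $\mathcal V_{p,r}$ in each fiber. In particular, for $p>r\ge3$, the embedding dimension of $\mathcal V_{p,r}$ is exactly $2(p-r)+1$.

**Prime powers.** Suppose $q$ is not a prime power. Avvakumov et al. (2021, Theorem 1.3) show that every finite simplicial complex of dimension $2(q-1)$ maps continuously to $\mathbb R^{2q}$ so that no $q$ pairwise disjoint simplices have a common image point.

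Take $m=2(q-1)$ and $n=2q$, which satisfy (1). Triangulate $\mathcal V_{p,r}$ by simplices of entrywise $\ell_1$ diameter less than $1$. Separated matrices are at distance at least $2$, so they lie in disjoint simplices. The conclusion of Theorem 3.1 thus fails, however large $r$ is.

## APPENDIX B: PROOFS OF THEOREMS 3.2 AND 3.3

### B.1 Preliminary results

The first lemma localizes the theorem of Fawzi et al. (2016) for smooth transfer functions. Sampling near the diagonal to exploit (C2) goes back to Cohen et al. (2012).

**Lemma B.1.** *Suppose that two admissible models with $C^2$ transfer functions have the same gradient and Hessian at $t\mathbf 1$ for all $t\in(-1,1)$. Then they have the same terms up to order.*

*Proof.* By (C2),

$$\nabla F(t\mathbf 1)=\sum_j f_j'(t)\mathbf v_j,\qquad \nabla^2F(t\mathbf 1)=\sum_j f_j''(t)\mathbf v_j\mathbf v_j^T .$$

By (C3), entry $(a,b)$ of the Hessian is a nonzero function of $t$ exactly when $a$ and $b$ lie in the support of the same nonlinear term. This determines those supports. Summing the gradient over such a support gives $f_j'$, and hence $f_j$ and $\mathbf v_j$.

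The remaining part of the gradient is zero if there is no linear term. Otherwise it is $c\mathbf v$, where the slope $c\ne0$ is the sum of its entries. $\square$

The next lemma is Sontag's (2002) dimension count, in a form that allows singular parameter sets. "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$, which contains all semialgebraic sets and all analytic functions restricted to compact intervals. We use three standard facts (van den Dries, 1998):

- Definable maps do not increase dimension.
- A definable family of sets of dimension at most $d'$ over a base of dimension $d$ has total dimension at most $d+d'$.
- A definable subset of $\mathbb R^N$ has dimension below $N$ exactly when it has empty interior, and it is then a null set.

**Lemma B.2.** *Let $\Theta$ be definable with $\dim\Theta<n$. Let $R_1,\dots,R_n:\Theta\times(-1,1)^p\to\mathbb R$ be definable, with every $R_i(\theta,\cdot)$ analytic and not identically zero. For almost every design, no $\theta$ satisfies $R_i(\theta,\mathbf x_i)=0$ for all $i$.*

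*Proof.* For fixed $\theta$, each zero set has dimension at most $p-1$. The solutions $(\theta,\mathbf x_1,\dots,\mathbf x_n)$ thus form a set of dimension at most $\dim\Theta+n(p-1)<np$. Its projection to the space of designs is null. $\square$

Let $Y$ be the set of non-negative vectors in $\mathbb R^3$ with at most one nonzero entry. The last lemma is a form of the classical fact that a product of $d$ triods does not embed in $\mathbb R^{2d-1}$.

**Lemma B.3.** *If $n<2d+c$, no continuous map from a neighborhood of the origin in $Y^d\times\mathbb R^c$ to $\mathbb R^n$ is injective.*

*Proof.* Let $E=\{\mathbf z\in\mathbb R^3:\mathbf 1^T\mathbf z=0\}$, and define $\mathbf y(\mathbf z)=(\mathbf z-\operatorname{median}(\mathbf z)\mathbf 1)_+$ entrywise. This is a continuous map $E\to Y$. Moreover, $\mathbf y(\mathbf z)-\mathbf y(-\mathbf z)=\mathbf z-\operatorname{median}(\mathbf z)\mathbf 1$ vanishes only at $\mathbf z=0$.

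The induced map $E^d\times\mathbb R^c\to Y^d\times\mathbb R^c$ therefore sends antipodal points of a small sphere to distinct points of the neighborhood. The sphere has dimension $2d+c-1\ge n$. By the Borsuk–Ulam theorem, one such pair has the same image in $\mathbb R^n$. $\square$

We apply this lemma to the following family. Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ satisfy (C2) and (C3), and let $I$ be a set of inputs outside their supports. For small $\mathbf y=(y_{ia})\in Y^I$, put

$$\mathbf v_a(\mathbf y)=\Big(1-\sum_{i\in I}y_{ia}\Big)\mathbf u_a+\sum_{i\in I}y_{ia}\mathbf e_i,\qquad a\in[3]. \tag{4}$$

These vectors satisfy (C2) and (C3). They determine $\mathbf y$ even as an unordered triple, since $\mathbf v_a(\mathbf y)$ is the only one whose support contains that of $\mathbf u_a$.

### B.2 Proof of Theorem 3.2

Part 1 is Theorem 3.1 with $q=2$ and $g(\mathbf V)=(F(\mathbf x_1),\dots,F(\mathbf x_n))$. Since the $f_j$ are pairwise distinct, distinct matrices give inequivalent models.

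For part 2, let $\Theta$ be the set of pairs of distinct matrices, which has dimension at most $2(p-r)$. Let every $R_i$ be the difference of the two regression functions. It is nonzero by Lemma B.1, so Lemma B.2 applies. $\square$

With groups, the same argument gives the upper bound $2m+1$ of Sec. 3.4. For the lower bound $2m$, give each covariate one input from its group. Within each group, use (4) to distribute the remaining inputs among three covariates, and apply Lemma B.3 with $d=m$ and $c=0$.

### B.3 Proof of Theorem 3.3

The pairs of inequivalent models form a finite union of definable sets of dimension at most $2D$. Lemmas B.1 and B.2 give the upper bound.

For the lower bound, choose a subspace $\mathcal F_0\subset\mathcal F$ of dimension $k-1$ containing no nonzero linear function. Fix $\varphi\in\mathcal F_0\setminus\{0\}$. Use (4) with $\mathbf u_a=\mathbf e_a$ and $I=\{2r-2,\dots,p\}$, and consider

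$$\mu+\sum_{a=1}^3(\varphi+\psi_a)\big(\mathbf v_a(\mathbf y)^T\mathbf x\big)+\sum_{b=4}^{2r-3}\chi_b(x_b),$$

where $\psi_a\in\mathcal F$ and $\chi_b\in\mathcal F_0$. Keep the parameters small enough that every $\varphi+\psi_a$ is nonlinear. They range over a neighborhood of the origin in $Y^d\times\mathbb R^c$, with

$$d=p-2r+3,\qquad c=1+3k+(2r-6)(k-1).$$

Thus $2d+c=2D-3k-4r+11$. On any smaller design, Lemma B.3 gives two different parameter values, unprimed and primed, with the same responses. Hence the following functions agree on the design:

$$\begin{aligned}
F(\mathbf x)&=\mu+\sum_{a=1}^3(\varphi+\psi_a)(\mathbf v_a(\mathbf y)^T\mathbf x)+\sum_{b=4}^{r}(\chi_b-\chi_b')(x_b),\\
G(\mathbf x)&=\mu'+\sum_{a=1}^3(\varphi+\psi_a')(\mathbf v_a(\mathbf y')^T\mathbf x)+\sum_{b=r+1}^{2r-3}(\chi_b'-\chi_b)(x_b).
\end{aligned}$$

After zero terms are dropped, each is a model with at most $r$ terms, all nonlinear. If they were equivalent, comparing supports would give $\mu=\mu'$, $\mathbf y=\mathbf y'$, $\psi_a=\psi_a'$ and $\chi_b=\chi_b'$ for all $a,b$. This is a contradiction. $\square$

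## APPENDIX C: PROOF OF THEOREM 3.4

Throughout, $h=2/K$.

### C.1 Lower bound

Consider a design of size $n$ that identifies $\mathcal S_\xi$ for every $K$-regular $\xi$. We may assume $n\le Kp$, since otherwise it already satisfies (3). Put $\delta=\varepsilon h$, and let $\tau_i=\mathbf 1^T\mathbf x_i/p$.

**Three nearly equal covariates.** Choose three disjoint $s$-element subsets of $[p]$ uniformly at random, and let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be the uniform weight vectors on them. Hoeffding's (1963) inequality for sampling without replacement gives

$$\mathbb P\big(|\mathbf u_a^T\mathbf x_i-\tau_i|\ge\delta\big)\le2e^{-s\delta^2/2}<\frac1{3n}.$$

By a union bound, we can fix the subsets so that all $3n$ deviations are less than $\delta$. Let $I$ consist of the other $p-3s$ inputs. For all sufficiently small $\mathbf y\in Y^I$, the vectors (4) satisfy

$$|\mathbf v_a(\mathbf y)^T\mathbf x_i-\tau_i|<\delta\qquad\text{for all } a,i. \tag{5}$$

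**One window.** Suppose $-1+h\le\alpha\le1-4h$. The knots $-1,\alpha,\alpha+h,\alpha+2h,\alpha+3h,1$ are $K$-regular. Let $\varphi$ be the antiderivative, with $\varphi(0)=0$, of the quadratic B-spline on the four interior knots. It is a nonlinear $C^2$ cubic spline, constant on each side of $[\alpha,\alpha+3h]$. The models

$$F_{\mathbf y}(\mathbf x)=\sum_{a=1}^3\varphi\big(\mathbf v_a(\mathbf y)^T\mathbf x\big)$$

are admissible and pairwise inequivalent.

By (5), the response $F_{\mathbf y}(\mathbf x_i)$ does not depend on $\mathbf y$ unless $\tau_i$ lies in the window $(\alpha-\delta,\alpha+3h+\delta)$. The responses with $\tau_i$ in this window must therefore determine $\mathbf y$. By Lemma B.3, there are at least $2(p-3s)$ of them.

**Disjoint windows.** The values

$$\alpha_j=-1+h+(j-1)(3+2\varepsilon)h,\qquad 1\le j\le\left\lfloor\frac{K-2}{3+2\varepsilon}\right\rfloor,$$

lie in $[-1+h,1-4h]$ and give disjoint open windows. Summing over them proves (3). For $\varepsilon=1/2$, all knots used belong to the equispaced sequence, so the argument also bounds $n_K^{\rm eq}$.

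### C.2 Upper bound

Put $N=\lceil2p/3\rceil+6r+2$. Let $\mathbf V,\mathbf W$ be weight matrices with at most $r$ columns each. A polynomial is *of type* $(\mathbf V,\mathbf W)$ if it can be written as

$$P(\mathbf x)=\nu+\sum_j\varphi_j(\mathbf v_j^T\mathbf x)-\sum_j\psi_j(\mathbf w_j^T\mathbf x),$$

where $\varphi_j,\psi_j$ are polynomials of degree at most three without constant term. Apart from the weights, this expression has at most $6r+1$ coefficients.

**Two dimension bounds.** Let $\Theta_3$ be the set of triples of nonzero polynomials of a common type. It is semialgebraic, and

$$\dim\Theta_3\le2p+3(6r+1)<3N .$$

Let $\Theta_2$ be the semialgebraic set of pairs of nonzero polynomials of a common type whose gradients vanish on the line $\mathbb R\mathbf 1$. We claim that

$$\dim\Theta_2\le p+2(6r+1)<2N .$$

To see this, fix the numbers of columns and the supports of the $\mathbf w_j$, for which there are finitely many choices. If $\psi_j=0$ in both polynomials, then $\mathbf w_j$ does not affect the pair. Otherwise, use a polynomial in which $\psi_j\ne0$. For $a\in\mathrm{supp}(\mathbf w_j)$, the gradient condition and (C3) give

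$$w_{ja}\,\psi_j'(t)=\sum_i v_{ia}\,\varphi_i'(t),$$

where $w_{ja}$ denotes entry $a$ of $\mathbf w_j$, and similarly for $v_{ia}$. This identity determines $w_{ja}$. The pair is thus a semialgebraic function of $\mathbf V$ and the coefficients alone, which proves the claim.

Fix a design size. Apply Lemma B.2 to each of the finitely many choices of index sets below. Almost every design then has the following property.

**(G)** For $b\in\{2,3\}$, there is no tuple $(P_1,\dots,P_b)\in\Theta_b$, together with $b$ disjoint sets of $N$ design indices, such that each $P_i$ vanishes at all points of the $i$-th set.

**The design.** Divide $[-1,1]$ into $K(N+1)$ equal subintervals. For the interior $J$ of each subinterval, place one point in the box $J^p$. Place three points instead if $J$ lies in $[-1,-1+h]$ or $[1-h,1]$. The total is $(K+4)(N+1)$, as in (2). These placements form a set of positive measure, so one of them satisfies (G).

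**Identification.** Let $\xi$ be $K$-regular, and suppose two models in $\mathcal S_\xi$ have regression functions $F,G$ that agree on this design. By (C2), on the box $(\xi_{l-1},\xi_l)^p$ all derived covariates lie in $(\xi_{l-1},\xi_l)$. On that box, $F-G$ therefore equals a polynomial $P_l$, and all the $P_l$ have a common type.

Each knot interval contains at least $N$ whole subintervals. Each box thus contains at least $N$ design points, and the first and last contain at least $3N$. Applying (G) to $(P_1,P_1,P_1)$ and $(P_L,P_L,P_L)$ shows that $P_1=P_L=0$. Applying it to three different boxes shows that at most two of the $P_l$ are nonzero.

Each coordinate of $t\mapsto\nabla(F-G)(t\mathbf 1)$ is consequently a $C^1$ quadratic spline that vanishes outside at most two interior knot intervals. Such a spline is zero. Indeed, an isolated piece would have two double roots. Two adjacent pieces would have the forms $c(t-\xi_{l-1})^2$ and $c'(t-\xi_{l+1})^2$, and matching values and slopes at $\xi_l$ forces $c=c'=0$.

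It follows that every $\nabla P_l$ vanishes on a segment of $\mathbb R\mathbf 1$, and hence on the whole line. By (G) with $b=2$, at most one $P_l$ is nonzero. Each entry of $t\mapsto\nabla^2(F-G)(t\mathbf 1)$ is then a continuous linear spline vanishing outside one interior knot interval, so it is zero as well.

By Lemma B.1, the two models have the same terms. They agree at a design point, so their intercepts are equal. This proves (2).

Finally, if $K^2\log p=o(p)$, we can let $\varepsilon\to0$ slowly enough that $s=o(p)$. The asymptotic statements follow from (2) and (3), using this choice for $n_K$ and $\varepsilon=1/2$ for $n_K^{\rm eq}$. $\square$

## REFERENCES

Avvakumov, S., Mabillard, I., Skopenkov, A., and Wagner, U. (2021). Eliminating higher-multiplicity intersections, III. Codimension 2. *Israel Journal of Mathematics*, 245. arXiv:1511.03501.

Bárány, I., Shlosman, S. B., and Szűcs, A. (1981). On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society*, 23:158–164.

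Blagojević, P. V. M., Frick, F., and Ziegler, G. M. (2014). Tverberg plus constraints. *Bulletin of the London Mathematical Society*, 46:953–967.

Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G., and Picard, D. (2012). Capturing ridge functions in high dimensions from point queries. *Constructive Approximation*, 35:225–243.

Doerr, B. and Mayer, S. (2021). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. *Journal of Complexity*, 63.

Fawzi, A., Fiot, J.-B., Chen, B., Sinn, M., and Frossard, P. (2016). Structured dimensionality reduction for additive model regression. *IEEE Transactions on Knowledge and Data Engineering*, 28(6).

Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Heinosaari, T., Mazzarella, L., and Wolf, M. M. (2013). Quantum tomography under prior information. *Communications in Mathematical Physics*, 318:355–374.

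Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Nevo, E. and Wagner, U. (2009). On the embeddability of skeleta of spheres. *Israel Journal of Mathematics*, 174. arXiv:0709.0988.

Sarangi, S., Sverdlov, Y., Dayan, A., Maron, H., and Dym, N. (2026). Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583.

Tancer, M. and Vorwerk, K. (2014). Non-embeddability of geometric lattices and buildings. *Discrete & Computational Geometry*, 51:779–801.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Vinzant, C. (2015). A small frame and a certificate of its injectivity. In *International Conference on Sampling Theory and Applications (SampTA)*.

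Vrećica, S. T. and Živaljević, R. T. (1994). New cases of the colored Tverberg theorem. *Contemporary Mathematics*, 178:325–334.

Xia, Y. and Xu, Z. (2025). Finite samples for shallow neural networks. arXiv:2503.12744.

Yuan, M. (2011). On the identifiability of additive index models. *Statistica Sinica*, 21(4):1901–1911.
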